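\documentclass[11pt]{article}

\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=1.05in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbb P}
\newcommand{\one}{\mathbf 1}
\newcommand{\bq}{\mathbf q}
\newcommand{\bk}{\mathbf k}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\cp}{\operatorname{cap}}
\newcommand{\ESD}{\operatorname{ESD}}
\newcommand{\MP}{\mathrm{MP}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\fro}[1]{\lVert #1\rVert_{\rm F}}

\title{An elementary proof of bulk-edge sticking\\
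in Gaussian softmax attention}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $A$ be the $\ell\times\ell$ softmax attention matrix built from Gaussian
queries and keys, with proportional dimensions and fixed temperature.
Jerschow \cite{Jerschow} showed that $\ell s_k(A)^2$ converges in probability
to the top of the limiting bulk spectrum, uniformly over
$2\leq k\leq r_\ell$ when $r_\ell=o(\ell)$. That proof rests on a local law
for sample covariance matrices with dependent coordinates. This paper gives a
short proof of the full theorem without a local law. The rows are revealed
one at a time, and a scalar potential measures how many more rows can be
added before the spectrum reaches a prescribed level. By the
Sherman--Morrison formula, each row costs at most about one unit of
potential. The required estimates on the rows are proved directly.
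\end{abstract}

\section{Introduction}

A softmax attention matrix $A$ is row-stochastic, and in the Gaussian model it
has a single singular value of order one. Hayase, Collins and Karakida
\cite{HCK} found the limit $\nu_\infty$ of the empirical law of the numbers
$\ell s_k(A)^2$, and left open whether any of them with $k\geq2$ stays above
the support. Jerschow \cite{Jerschow} proved that none does:
\[
  \ell s_k(A)^2\xrightarrow{\Pp}E_+:=\max\supp\nu_\infty ,
\]
uniformly over $2\leq k\leq r_\ell$ whenever $r_\ell=o(\ell)$.

The difficulty is the upper bound on $s_2(A)$. Given the keys, it concerns a
sample covariance matrix whose samples have dependent coordinates and a
non-scalar covariance. In \cite{Jerschow} the bound is deduced from the local
law of Fan, Ma, Paquette and Wang \cite{FMPW}, which is proved by fluctuation
averaging. The deduction also uses their concentration criterion for random
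features, El Karoui's kernel theorem \cite{ElKaroui}, the support analysis of
Silverstein and Choi \cite{SC}, and a convergence argument for
finite-dimensional edges. Related results on outliers of nonlinear random
matrices appear in \cite{BP,WWF}.

None of these results is assumed here. The local law is replaced by an
inequality for the potential
\[
  \cp(M)=\sup_{0<v<\lambda_{\min}(M)}v\bigl(1-\Tr(M-vI)^{-1}\bigr).
\]
Subtracting $yy^\top$ from $M$, for an isotropic random vector $y$, lowers
$\cp(M)$ by at most about one on average. So $N$ independent terms of this
kind fit below $M$ as soon as $\cp(M)$ slightly exceeds $N$. This is
Proposition~\ref{prop:confinement}, whose whole proof takes about a page. When
$M$ is a multiple of the inverse population covariance, the threshold is
exactly the bulk edge. The only random-matrix results quoted are global laws
and the norm of a standard Gaussian matrix, all of which \cite{Jerschow} uses
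as well.

Following a resolvent trace through rank-one updates is the barrier method of
Batson, Spielman and Srivastava \cite{BSS}, adapted to random vectors by
Srivastava and Vershynin \cite{SV}. The closest predecessor of our argument is
due to Chafa\"i and Tikhomirov \cite{CT}. They reach the sharp edge for
identity covariance, under weaker tail assumptions than ours, and ask whether
the method extends to other covariances. Their proof inserts additional
``regularity shifts'' to keep the barrier away from the spectrum. Here the
barrier $v$ is a maximizer, and its first-order condition already gives the
needed bound on the resolvent. Potentials defined by optimization have been
used for sparsification and discrepancy problems \cite{ALO,Kathuria}.

The preparatory steps also have precedents. Conditioning on the keys,
compressing to $\one^\perp$, and viewing $\nu_\infty$ as a sample-covariance
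law follow \cite{Jerschow}. The row normalizers are removed as a diagonal
factor, as in \cite{HCK}. Hayase and Karakida \cite{HK} apply the
Maurey--Pisier inequality to quadratic forms of attention rows in their study
of the bulk. It is applied twice below, to obtain a bound in Frobenius norm.

\paragraph{Organization.}
Section~\ref{sec:model} contains the theorem and the quoted results, and
Section~\ref{sec:edge} derives the one property of $E_+$ that is needed.
Sections~\ref{sec:conditioning} and~\ref{sec:covariance} study the rows given
the keys. Section~\ref{sec:confinement}, which can be read on its own,
contains the potential argument. Section~\ref{sec:completion} assembles the
proof.

\section{Model and main result}
\label{sec:model}

Fix $\beta>0$. The input $X\in\R^{\ell\times d}$ is deterministic with
$XX^\top=I_\ell$. The weights $W^Q,W^K\in\R^{d\times p}$ are independent
standard Gaussian matrices, that is, they have independent $\mathcal N(0,1)$
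entries. Define
\[
  Q=XW^Q,\qquad K=XW^K,\qquad S=\frac{QK^\top}{\sqrt p},\qquad
  A_{ij}=\frac{e^{\beta S_{ij}}}{\sum_{m=1}^\ell e^{\beta S_{im}}}.
\]
Then $Q$ and $K$ are independent standard Gaussian $\ell\times p$ matrices,
whose rows are written $\bq_i^\top$ and $\bk_j^\top$. All limits are taken as
$d\to\infty$ with $\ell/d\to\gamma\in(0,1]$ and $p/d\to\psi\in(0,\infty)$, so
that $\ell/p\to\rho:=\gamma/\psi$.

Singular values are listed in decreasing order. We write $\ESD$ for the
empirical eigenvalue law, $\nu_Y:=\ESD(Y^\top Y)$, and $\Rightarrow$ for weak
convergence. The symbol $\norm{\cdot}$ denotes the Euclidean or operator norm,
$\fro{\cdot}$ the Frobenius norm, and $\norm{\cdot}_{L^r}$ the $L^r$ norm of a
random variable. Throughout,
\[
  a:=e^{\beta^2}-1-\beta^2>0,\qquad b:=\beta^2,\qquad
  \Gamma=(g_{jm}):=KK^\top/p .
\]

The following four results are quoted. The first defines the limit in the
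theorem.
\begin{enumerate}[label=(F\arabic*),leftmargin=*,itemsep=3pt]
\item\label{F:bulk}
\emph{The bulk law} \cite[Section~3 and Theorem~3.2]{HCK}.
Let $Y:=\ell^{-1/2}(\beta S+\sqrt a\,Z)$, where $Z$ is a standard Gaussian
$\ell\times\ell$ matrix independent of $Q,K$. There is a deterministic,
compactly supported law $\nu_\infty=\nu_\infty(\beta,\gamma,\psi)$ such that
$\nu_Y\Rightarrow\nu_\infty$ and $\nu_{\sqrt\ell A}\Rightarrow\nu_\infty$
almost surely.

\item\label{F:wishart}
\emph{Wishart matrices} \cite{MP,Geman}.
If $Z$ is a standard Gaussian $n\times p$ matrix and $n/p\to\rho$, then
$\ESD(ZZ^\top/p)\Rightarrow\MP_\rho$ and
$\norm{ZZ^\top/p}\to\lambda_+$ almost surely. Here
$\lambda_\pm=(1\pm\sqrt\rho)^2$, and $\MP_\rho$ has density
$\sqrt{(\lambda_+-x)(x-\lambda_-)}/(2\pi\rho x)$ on $[\lambda_-,\lambda_+]$,
with any remaining mass at zero.

\item\label{F:silverstein}
\emph{The Marchenko--Pastur equation} \cite[Theorem~1.1]{Silverstein}.
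Let $Z$ be a standard Gaussian $\ell\times\ell$ matrix, and let $T\succeq0$ be
independent of $Z$ with $\ESD(T)\Rightarrow H$ almost surely, $H$
deterministic. Then $\nu_{ZT^{1/2}/\sqrt\ell}$ converges weakly, almost
surely, to a deterministic law $\nu$, and $w(z):=\int(z-x)^{-1}\,d\nu(x)$
satisfies
\begin{equation}
  z\,w(z)=\int\frac{dH(t)}{1-t\,w(z)},\qquad \operatorname{Im}z>0.
  \label{eq:MP}
\end{equation}

\item\label{F:pisier}
\emph{The Maurey--Pisier inequality} \cite[Theorem~2.2]{Pisier}.
Let $\bq\sim\mathcal N(0,I_p)$ and $r\geq2$. If $F:\R^p\to\R$ is smooth and
$F,\nabla F$ grow at most exponentially, then
\[
  \norm{F(\bq)-\E F(\bq)}_{L^r}
  \leq C_r\bigl(\E\norm{\nabla F(\bq)}^r\bigr)^{1/r},
\]
where $C_r$ depends only on $r$.
\end{enumerate}

\begin{theorem}[{Jerschow \cite[Theorem~2.1]{Jerschow}}]
\label{thm:main}
Let $E_+:=\max\supp\nu_\infty$. For any deterministic integers
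$2\leq r_\ell\leq\ell-1$ with $r_\ell=o(\ell)$,
\[
  \max_{2\leq k\leq r_\ell}\bigl|\ell s_k(A)^2-E_+\bigr|
  \xrightarrow{\Pp}0 .
\]
In particular, $\ell s_k(A)^2\to E_+$ in probability for each fixed $k\geq2$.
\end{theorem}

\section{The bulk edge}
\label{sec:edge}

From now on $H$ is the image of $\MP_\rho$ under $x\mapsto a+bx$, and
$L:=a+b\lambda_+$ is the top of its support. For $0<q<1/L$, put
\[
  \Phi(q):=\frac1q\int\frac{dH(t)}{1-qt}
  =\frac1q+\int\frac{t}{1-qt}\,dH(t).
\]
Only one direction of the Silverstein--Choi description of the edge \cite{SC}
is needed, and it has a short proof.

\begin{lemma}[A test point above the edge]
\label{lem:edge}
For every $z>E_+$ there is $q\in(0,1/L)$ with $\Phi(q)<z$.
\end{lemma}

\begin{proof}
Given $K$, the rows of $\sqrt\ell\,Y$ are independent $\mathcal N(0,T)$
vectors with $T=aI+b\Gamma$. Hence $Y$ has the law of $ZT^{1/2}/\sqrt\ell$. By
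\ref{F:bulk}--\ref{F:silverstein}, the transform $w$ of $\nu_\infty$ satisfies
\eqref{eq:MP}.

On $(E_+,\infty)$ the function $w$ is positive, has negative derivative, and
tends to zero at infinity. Let $u_0:=\inf\{u>E_+:w(u)<1/L\}$. For real
$u>u_0$, passing to the limit in \eqref{eq:MP} gives $\Phi(w(u))=u$, and
differentiation gives $\Phi'(w(u))<0$. If $u_0>E_+$, then $w(u)\uparrow1/L$ as
$u\downarrow u_0$. This is impossible, because
\[
  \Phi'(q)=-\frac1{q^2}+\int\frac{t^2}{(1-qt)^2}\,dH(t)
  \longrightarrow+\infty\qquad(q\uparrow1/L)
\]
by monotone convergence, the density of $H$ near $L$ being comparable to
$\sqrt{L-t}$. Thus $u_0=E_+$, and $q=w(u)$ works for any $u\in(E_+,z)$.
\end{proof}

\section{Conditioning on the keys}
\label{sec:conditioning}

Each $g_{jm}-\delta_{jm}$ is an average of $p$ independent copies of a fixed
centered variable with moments of all orders. Hence, for each fixed $r$,
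\begin{equation}
  \max_{j,m}\norm{g_{jm}-\delta_{jm}}_{L^r}=O(\ell^{-1/2}).
  \label{eq:g-moments}
\end{equation}
By \ref{F:wishart}, Markov's inequality with $r>20$, and a union bound, the
key matrix satisfies
\begin{equation}
  \norm\Gamma\leq\Lambda:=\lambda_++1,
  \qquad
  \max_{j,m}|g_{jm}-\delta_{jm}|\leq\ell^{-2/5}
  \label{eq:good-keys}
\end{equation}
with probability tending to one.

Normalize each exponential by its conditional mean:
\[
  V_{ij}:=e^{\beta S_{ij}}/D_j,\qquad D_j:=e^{bg_{jj}/2}.
\]
Write the $i$th row of $V$ as $(\one+x^{(i)})^\top$. Given $K$, the vectors
$x^{(i)}$ are independent copies of the vector $x\in\R^\ell$ defined by
\[
  1+x_j=\exp\bigl(\beta\,\bk_j^\top\bq/\sqrt p-bg_{jj}/2\bigr),
  \qquad\bq\sim\mathcal N(0,I_p).
\]
For fixed $K$, the Gaussian moment-generating function gives
\begin{equation}
  \E x_j=0,\qquad \E x_jx_m=e^{bg_{jm}}-1,\qquad
  \norm{1+x_j}_{L^8}=e^{7bg_{jj}/2}.
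  \label{eq:x-moments}
\end{equation}

\subsection{Linear and quadratic forms}

\begin{lemma}[Moments of forms]
\label{lem:forms}
Fix $K$ with $\norm\Gamma\leq\Lambda$. There is $C=C(\beta,\rho)$ such that,
for every $c\in\R^\ell$ and every symmetric $B\in\R^{\ell\times\ell}$,
\[
  \norm{c^\top x}_{L^8}\leq C\norm c,
  \qquad
  \norm{x^\top Bx-\E\,x^\top Bx}_{L^4}\leq C\fro B .
\]
\end{lemma}

\begin{proof}
For a polynomial $\varphi$ on $\R^\ell$, the gradient of
$\bq\mapsto\varphi(x)$ is $\beta K^\top h/\sqrt p$, where
$h_j=(1+x_j)\,\partial_j\varphi(x)$. Its squared norm is at most
$b\Lambda\sum_jh_j^2$. So \ref{F:pisier} and the triangle inequality in
$L^{r/2}$ give
\[
  \norm{\varphi(x)-\E\varphi(x)}_{L^r}^2
  \leq C_r^2\,b\Lambda\sum_{j=1}^\ell
  \norm{(1+x_j)\,\partial_j\varphi(x)}_{L^r}^2 .
\]
By \eqref{eq:x-moments}, $\norm{1+x_j}_{L^8}\leq e^{7b\Lambda/2}$. Taking
$r=8$ and $\varphi(x)=c^\top x$ proves the first bound. Now take $r=4$ and
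$\varphi(x)=x^\top Bx$, so that $\partial_j\varphi(x)=2(Bx)_j$. H\"older's
inequality and the first bound yield
\[
  \norm{(1+x_j)(Bx)_j}_{L^4}^2
  \leq\norm{1+x_j}_{L^8}^2\,\norm{(Bx)_j}_{L^8}^2
  \leq C'\sum_mB_{jm}^2 .
\]
Summing over $j$ proves the second bound.
\end{proof}

\subsection{Removing the softmax normalization}

Fix $U\in\R^{\ell\times(\ell-1)}$ whose columns are an orthonormal basis of
$\one^\perp$.

\begin{lemma}[Reduction to $VU$]
\label{lem:reduction}
One has $\ell s_2(A)^2\leq(1+o_{\Pp}(1))\,\norm{VU}^2/\ell$.
\end{lemma}

\begin{proof}
By definition, $A=\diag(\sum_jV_{ij}D_j)^{-1}\,V\,\diag(D_j)$. Since the
entries of $V$ are positive,
\[
  s_2(A)\leq\frac{\max_jD_j}{\min_jD_j}\cdot
  \frac{s_2(V)}{\min_i\sum_jV_{ij}} .
\]
The min--max principle gives $s_2(V)\leq\norm{VU}$. For $K$ satisfying
\eqref{eq:good-keys}, the first factor is $1+O(\ell^{-2/5})$, and
Lemma~\ref{lem:forms} with $c=\one$ gives
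\[
  \Pp\Bigl(\max_i\Bigl|\sum_jV_{ij}-\ell\Bigr|>\ell^{3/4}\Bigm|K\Bigr)
  \leq\ell\cdot\frac{C^8\ell^4}{\ell^6}\longrightarrow0 .\qedhere
\]
\end{proof}

\section{Linearization of the conditional covariance}
\label{sec:covariance}

Since $U^\top\one=0$, the rows of $VU$ are the vectors $U^\top x^{(i)}$. By
\eqref{eq:x-moments}, they are conditionally centered with covariance
\[
  \Sigma:=U^\top\bigl(e^{bg_{jm}}\bigr)_{j,m}\,U .
\]
The next lemma is a special case of El Karoui's theorem \cite{ElKaroui}. For
Gaussian keys, his method of Taylor expansion and a fourth trace moment
reduces to the following computation.

\begin{lemma}[Population covariance]
\label{lem:covariance}
One has $\norm{\Sigma-aI-b\,U^\top\Gamma U}\to0$ in probability.
\end{lemma}

\begin{proof}
Let $\Delta_{jm}:=g_{jm}^2-1/p$ for $j\neq m$ and $\Delta_{jj}:=0$. Define
$R$ by
\[
  e^{bg_{jm}}=\Bigl(1+\frac{b^2}{2p}\Bigr)+a\delta_{jm}+bg_{jm}
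  +\frac{b^2}2\Delta_{jm}+R_{jm}.
\]
Under \eqref{eq:good-keys}, Taylor's formula and $e^b=1+a+b$ give
$R_{jj}=O(\ell^{-2/5})$ and $R_{jm}=O(\ell^{-6/5})$ for $j\neq m$, uniformly.
Thus $\norm R=O(\ell^{-1/5})$. The constant term is annihilated by $U$, so it
suffices to show that
\[
  \E\Tr\Delta^4=\sum_{j_1,\dots,j_4}
  \E\,\Delta_{j_1j_2}\Delta_{j_2j_3}\Delta_{j_3j_4}\Delta_{j_4j_1}
  \longrightarrow0 .
\]
By \eqref{eq:g-moments} and H\"older's inequality, each term is
$O(\ell^{-4})$. The $O(\ell^3)$ terms with a repeated index therefore
contribute $O(\ell^{-1})$. All other terms equal the one with indices
$1,2,3,4$. Given $\bk_1$ and $\bk_3$, the pair $(g_{12},g_{23})$ is centered
Gaussian with variances $g_{11}/p$, $g_{33}/p$ and covariance $g_{13}/p$.
Wick's formula gives
\[
  \E[\Delta_{12}\Delta_{23}\mid\bk_1,\bk_3]
  =\frac{(g_{11}-1)(g_{33}-1)+2g_{13}^2}{p^2}=:\zeta .
\]
Under the same conditioning, $\Delta_{34}\Delta_{41}$ is an independent copy
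of $\Delta_{12}\Delta_{23}$. The term therefore equals $\E\zeta^2$, which is
$O(\ell^{-6})$ by \eqref{eq:g-moments}. Altogether
$\E\Tr\Delta^4=O(\ell^{-1})$.
\end{proof}

\section{Upper spectral confinement by rank-one updates}
\label{sec:confinement}

For a positive definite matrix $M\in\R^{n\times n}$, define its
\emph{capacity} by
\begin{equation}
  \cp(M):=\sup_{0<v<\lambda_{\min}(M)}
  v\bigl(1-\Tr(M-vI)^{-1}\bigr).
  \label{eq:cap}
\end{equation}
For every other symmetric matrix, set $\cp(M):=0$. Thus $\cp(M)>0$ implies
$M\succ0$.

The function being maximized is $v-\sum_jv/(\lambda_j(M)-v)$. It is strictly
concave, vanishes at $v=0$, and tends to $-\infty$ at $\lambda_{\min}(M)$.
When $\cp(M)>0$ it therefore has a unique maximizer $v$, which is interior and
depends continuously on $M$. In that case put
\[
  G:=(M-vI)^{-1},\qquad B(M):=G/\fro G ,
\]
and otherwise put $B(M):=0$.

\begin{lemma}[Cost of one update]
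\label{lem:step}
Let $\cp(M)>0$, $B=B(M)$, and $0<\eta<1$. If $y\in\R^n$ satisfies
$y^\top By-\Tr B\leq\eta\sqrt{\cp(M)}$, then
\[
  \cp(M-yy^\top)\geq\cp(M)-\frac{y^\top B^2y}{1-\eta}.
\]
\end{lemma}

\begin{proof}
Let $\theta:=1-\Tr G$. The value of the maximum and the first-order condition
read
\[
  \cp(M)=v\theta,\qquad \theta=v\fro G^2 .
\]
Hence $\theta=\sqrt{\cp(M)}\,\fro G$. Multiplying the hypothesis by $\fro G$
gives $y^\top Gy-\Tr G\leq\eta\theta$, that is,
\[
  1-y^\top Gy\geq(1-\eta)\theta>0 .
\]
Consequently $M-vI-yy^\top\succ0$, so the same $v$ is admissible in
\eqref{eq:cap} for $M-yy^\top$. By the Sherman--Morrison formula,
\[
  \cp(M-yy^\top)
  \geq v\Bigl(\theta-\frac{y^\top G^2y}{1-y^\top Gy}\Bigr)
  \geq\cp(M)-\frac v\theta\cdot\frac{y^\top G^2y}{1-\eta}.
\]
Finally, $(v/\theta)G^2=B^2$.
\end{proof}

\begin{proposition}[Upper confinement]
\label{prop:confinement}
Let $y_1,\dots,y_N\in\R^n$ be independent random vectors with
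$\E y_iy_i^\top=I$ and
\begin{equation}
  \norm{y_i^\top By_i-\Tr B}_{L^4}\leq\kappa\fro B
  \qquad\text{for every symmetric }B.
  \label{eq:L4}
\end{equation}
If $0<\eta\leq1/3$ and $M$ is deterministic with $\cp(M)\geq(1+4\eta)N$, then
\[
  \Pp\Bigl(\sum_{i=1}^Ny_iy_i^\top\prec M\Bigr)
  \geq1-\frac{\kappa^4}{\eta^6N}-\frac{\kappa^2}{\eta^2N}.
\]
\end{proposition}

\begin{proof}
Put $M_i:=M-\sum_{j\leq i}y_jy_j^\top$ and $B_i:=B(M_{i-1})$. The matrix $B_i$
is a Borel function of $y_1,\dots,y_{i-1}$, and
$\fro{B_i^2}\leq\Tr B_i^2=\fro{B_i}^2\leq1$. Consider the two events
\begin{equation}
  \max_{i\leq N}\bigl(y_i^\top B_iy_i-\Tr B_i\bigr)\leq\eta\sqrt{\eta N},
  \qquad
  \sum_{i=1}^Ny_i^\top B_i^2y_i\leq(1+\eta)N .
  \label{eq:events}
\end{equation}
Apply \eqref{eq:L4} conditionally on $y_1,\dots,y_{i-1}$. By Markov's
inequality and a union bound, the first event fails with probability at most
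$\kappa^4/(\eta^6N)$. The variables $y_i^\top B_i^2y_i-\Tr B_i^2$ are
martingale differences with variance at most $\kappa^2$. By Chebyshev's
inequality, the second event fails with probability at most
$\kappa^2/(\eta^2N)$.

When both events occur, we claim that
\begin{equation}
  \cp(M_i)\geq\cp(M)-\frac1{1-\eta}\sum_{j\leq i}y_j^\top B_j^2y_j
  \geq\eta N,\qquad 0\leq i\leq N.
  \label{eq:induction}
\end{equation}
The right inequality follows from the second event, since
$(1+\eta)/(1-\eta)\leq1+3\eta$. The left inequality is trivial for $i=0$. If
it holds for $i-1$, then $\cp(M_{i-1})\geq\eta N$. The first event in
\eqref{eq:events} then allows Lemma~\ref{lem:step} to be applied to $M_{i-1}$
and $y_i$, which gives the inequality for $i$. This proves
\eqref{eq:induction}. In particular $\cp(M_N)>0$, so $M_N\succ0$.
\end{proof}

\begin{remark}[The white case]
For $t>n$ one finds $\cp(tI_n)=(\sqrt t-\sqrt n)^2$. The threshold
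$\cp(tI_n)=N$ is thus the familiar edge $t=(\sqrt n+\sqrt N)^2$.
\end{remark}

\section{Completion of the proof}
\label{sec:completion}

\subsection{The upper bound}

Fix $z>E_+$. Take $q\in(0,1/L)$ from Lemma~\ref{lem:edge}, and then
$\eta\in(0,1/3]$ with $4\eta<q(z-\Phi(q))$.

The matrix $U^\top K$ is standard Gaussian of size $(\ell-1)\times p$. By
\ref{F:wishart}, Lemma~\ref{lem:covariance} and Weyl's inequality,
$\ESD(\Sigma)\Rightarrow H$ and $\norm\Sigma\to L$ in probability. Since
$qL<1$, it follows that
\[
  \Phi_\ell:=\frac1q+\frac1\ell\Tr\bigl[\Sigma(I-q\Sigma)^{-1}\bigr]
  \xrightarrow{\Pp}\Phi(q).
\]
Using Lemma~\ref{lem:covariance} once more for the lower bound on $\Sigma$, we
see that with probability tending to one the key matrix satisfies
\begin{equation}
  \norm\Gamma\leq\Lambda,\qquad
  \frac a2I\preceq\Sigma\prec\frac1qI,\qquad
  q(z-\Phi_\ell)\geq4\eta .
  \label{eq:final-keys}
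\end{equation}

Fix such a $K$, and put $J:=\Sigma^{-1/2}U^\top$ and $y_i:=Jx^{(i)}$. These
$\ell$ vectors are independent, and $\E y_iy_i^\top=I$. Since
$\fro{J^\top BJ}\leq(2/a)\fro B$, Lemma~\ref{lem:forms} gives \eqref{eq:L4}
with $\kappa=2C/a$. Let $M:=z\ell\,\Sigma^{-1}$. The point $v=qz\ell$ lies
below $\lambda_{\min}(M)$, and inserting it in \eqref{eq:cap} gives
\[
  \cp(M)\geq qz\ell-q\Tr\bigl[\Sigma(I-q\Sigma)^{-1}\bigr]
  =\bigl(1+q(z-\Phi_\ell)\bigr)\ell\geq(1+4\eta)\ell .
\]
By Proposition~\ref{prop:confinement},
\[
  (VU)^\top VU=\Sigma^{1/2}\Bigl(\sum_{i=1}^\ell y_iy_i^\top\Bigr)\Sigma^{1/2}
  \prec z\ell\,I
\]
with conditional probability $1-O(1/\ell)$, uniformly over $K$ satisfying
\eqref{eq:final-keys}. Hence $\Pp(\norm{VU}^2<z\ell)\to1$. As $z>E_+$ was
arbitrary, Lemma~\ref{lem:reduction} yields
\begin{equation}
  \Pp\bigl(\ell s_2(A)^2\leq E_++\varepsilon\bigr)\longrightarrow1
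  \qquad\text{for every }\varepsilon>0 .
  \label{eq:upper}
\end{equation}

\subsection{The lower bound}

Fix $\varepsilon>0$. By \ref{F:bulk} and the Portmanteau theorem, almost
surely
\[
  \liminf\frac1\ell\,\#\{k:\ell s_k(A)^2>E_+-\varepsilon\}
  \geq\nu_\infty\bigl((E_+-\varepsilon,\infty)\bigr)>0 .
\]
The count thus eventually exceeds $r_\ell=o(\ell)$. Together with
\eqref{eq:upper}, this shows that with probability tending to one,
\[
  E_+-\varepsilon<\ell s_{r_\ell}(A)^2\leq\ell s_k(A)^2
  \leq\ell s_2(A)^2\leq E_++\varepsilon
  \qquad\text{for all }2\leq k\leq r_\ell .
\]
Theorem~\ref{thm:main} is proved. \qed

\end{document}
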